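\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title[A short proof for the Neyman allocation]{A short proof that Neyman allocation is minimax optimal in the two-armed diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of a theorem of Adusumilli on best arm
identification. In the diffusion model with two arms and known variances,
sampling in proportion to the standard deviations and adopting the arm with
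the larger average minimizes maximum regret over all adaptive policies, and a
symmetric two-point prior is least favorable. The proof consists of one change
of measure and one pointwise inequality. It uses no posterior process, no
dynamics for the likelihood ratio and no best-response analysis. The case of
equality identifies all minimax policies. A variant of the calculation gives
the local asymptotic minimax bound, over large enough local neighborhoods, in
models that are differentiable in quadratic mean and have differentiable
means. This requires neither PDE methods nor exponential moments.
\end{abstract}

\maketitle

\section{Introduction}

An agent with a fixed budget of observations wants to learn which of two
treatments is better. She may choose each treatment to sample in the light of
earlier outcomes, and she is judged only by the treatment she adopts at the
end. \citet{adusumilli2022neyman} showed that, under minimax regret, this
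freedom to adapt is worth nothing. In the diffusion model with known
variances, she can do no better than the Neyman allocation, which splits the
budget in the ratio of the standard deviations.

The original proof constructs an equilibrium of a game between the agent and
nature. It computes the likelihood ratio process for a two-point prior by
Girsanov's theorem, and derives the belief process and the Bayes threshold. It
then shows that, for suitable priors, the log likelihood ratio is a Brownian
motion with drift under each hypothesis, whatever the sampling rule. This step
rests on L\'evy's characterization of Brownian motion. Finally, it works out
nature's response to a two-parameter family of policies.
\citet{adusumilli2022wald} extends the approach to costly sampling and optimal
stopping.

We keep two things from that proof: the prior, which is part of the statement,
and Girsanov's theorem. The rest can be dropped. On the line through the two
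support points of the prior, the likelihood of any adaptive experiment is
$e^{\theta Z-\theta^{2}/2}$ for a single statistic $Z$. A likelihood
integrates to one for every $\theta$, and this alone forces $Z$ to be standard
normal at $\theta=0$. The lower bound is then the inequality
$e^{\pm\delta Z}\ge e^{-\delta|Z|}$. So by using the whole line in place of
two points, we need only one random variable in place of a process.

The devices involved have a history. That a quadratic log likelihood with
constant curvature implies normality is an idea of Le Cam; see
\citet[Chapter 6]{lecam2000} and, for the non-asymptotic form,
\citet[Theorem 3.1 and Corollary 3.2]{geyer2013}. The pointwise inequality is
the usual Neyman--Pearson bound for two hypotheses. Alternatives that make
both arms equally informative appear in the large deviation analysis of
\citet{kaufmann2014}. \citet{kato2024} applies Kullback--Leibler inequalities
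from that literature to regret with estimated variances, but the constant
stated there, $(\sigma_1+\sigma_0)/\sqrt{e}$, is not the minimax value of the
present problem. See \citet[Section 3.2.5]{opocher2026} for later large-sample
work.

The original paper also states local asymptotic versions of the theorem. Their
lower bounds are imported from the PDE theory of \citet{adusumilli2021risk}
and assume exponential moments. Section \ref{sec:local} proves them directly
under differentiability in quadratic mean, with two qualifications that the
statements need: the parametric neighborhood must not be too small, and the
non-parametric tangent space must be rich enough. The closest earlier work
here is \citet{armstrong2022}, who proves local asymptotic normality under
arbitrary assignment rules, along a least favorable submodel, by a martingale
expansion of the likelihood. We avoid the expansion by bounding Hellinger
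integrals one observation at a time, as is done for adaptive channel
discrimination by \citet{hayashi2009}. Section \ref{sec:local} is not used in
the proof of the main theorem.

\section{Setup in the diffusion regime}

The model is that of \citet{adusumilli2022neyman}. Treatment $a\in\{0,1\}$ has
an unknown mean $\mu_a\in\R$ and a known standard deviation $\sigma_a>0$. At
time $t\in[0,1]$ it receives a share $\pi_a(t)\ge0$ of the sampling effort,
with $\pi_1+\pi_0=1$. Its cumulative outcome $x_a$ and sampling time $q_a$
start at zero and satisfy
\begin{equation}\label{eq:model}
dx_a=\mu_a\pi_a\,dt+\sigma_a\sqrt{\pi_a}\,dW_a,\qquad dq_a=\pi_a\,dt,
\end{equation}
where $W=(W_1,W_0)$ is a standard two-dimensional Wiener process.

A policy is a pair $d=(\pi_1,D)$. The sampling rule $\pi_1$ is a progressively
measurable function of the observed path $(x_1,x_0,q_1,q_0)$. The adopted
treatment $D\in\{0,1\}$ is a measurable function of that path on $[0,1]$. As
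is implicit in speaking of the regret of a policy, the sampling rule and
$\mu=(\mu_1,\mu_0)$ are taken to determine the distribution of the data. That
is, \eqref{eq:model} has a weak solution that is unique in law. The regret is
\[
R(d,\mu)=\E\bigl[\max\{\mu_1-\mu_0,0\}-(\mu_1-\mu_0)D\bigr],
\]
which is $|\mu_1-\mu_0|$ times the probability of adopting the worse
treatment. A policy is minimax optimal if it minimizes $\sup_\mu R(d,\mu)$. A
prior $m$ is least favorable if it maximizes $\inf_d\int R(d,\mu)\,dm(\mu)$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution
function. Let $\delta^*\approx0.75$ maximize $\delta\Phi(-\delta)$, and set
\[
\sigma:=\sigma_1+\sigma_0,\qquad V^*:=\sigma\delta^*\Phi(-\delta^*),\qquad
Z:=\frac{x_1(1)}{\sigma_1}-\frac{x_0(1)}{\sigma_0}.
\]

The only theorem of stochastic calculus we use is Girsanov's, for bounded
drifts \citep[Theorem 3.5.1 and Corollary 3.5.13]{karatzas1991}. If $b$ is a
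bounded, progressively measurable $\R^2$-valued process, then
\[
\exp\Bigl(\int_0^1 b\cdot dW-\frac12\int_0^1|b|^2\,dt\Bigr)
\]
is the density of a probability measure under which $W(t)-\int_0^t b\,ds$ is a
Wiener process on $[0,1]$.

\section{The minimax policy in the diffusion regime}\label{sec:main}

Let $d^*$ be the policy with $\pi_a\equiv\sigma_a/\sigma$ and $D=\I\{Z\ge0\}$.
Let $m^*$ be the prior with mass $1/2$ at each of
$\pm\delta^*(\sigma_1,-\sigma_0)$. The proof has three steps.

\subsection*{1. Regret of the Neyman allocation}

Under $d^*$ the coefficients in \eqref{eq:model} are constant, and
$Z\sim\N(\theta,1)$ with $\theta=(\mu_1-\mu_0)/\sigma$. Hence, for every
$\mu$,
\begin{equation}\label{eq:upper}
R(d^*,\mu)=\sigma|\theta|\,\Phi(-|\theta|)\le V^*.
\end{equation}

\subsection*{2. The likelihood along a line}

Now fix any policy $d$. For $\theta\in\R$, let $P_\theta$ be the law of the
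data when $\mu=\theta(\sigma_1,-\sigma_0)$. In terms of the unit vector
$u=(u_1,u_0):=(\sqrt{\pi_1},-\sqrt{\pi_0})$, equation \eqref{eq:model} reads
\[
dx_a=\sigma_a\sqrt{\pi_a}\,(dW_a+\theta u_a\,dt).
\]
At $\theta=0$ we have $Z=\int_0^1u\cdot dW$. Girsanov's theorem with
$b=\theta u$ turns a solution at $0$ into a solution at $\theta$, so
\begin{equation}\label{eq:lik}
dP_\theta/dP_0=e^{\theta Z-\theta^2/2}.
\end{equation}
This density integrates to one, so $\E_0e^{\theta Z}=e^{\theta^2/2}$ for all
$\theta$. Thus $Z\sim\N(0,1)$ under $P_0$.

\subsection*{3. A pointwise inequality}

For $\delta>0$, it follows that
\begin{align}
P_\delta(D=0)+P_{-\delta}(D=1)
&=e^{-\delta^2/2}\,\E_0\bigl[(1-D)e^{\delta Z}+De^{-\delta Z}\bigr]\notag\\
&\ge e^{-\delta^2/2}\,\E_0\,e^{-\delta|Z|}\label{eq:key}\\
&=2\int_0^\infty\phi(z+\delta)\,dz=2\Phi(-\delta).\notag
\end{align}
A mistake costs $\sigma\delta^*$ at either support point of $m^*$. Taking
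$\delta=\delta^*$ and recalling \eqref{eq:upper}, we obtain
\[
\sup_\mu R(d^*,\mu)\;\le\;V^*\;\le\;\int R(d,\mu)\,dm^*(\mu)
\qquad\text{for every policy }d.
\]
By the right inequality, no policy has maximum regret below $V^*$, and $m^*$
has Bayes regret at least $V^*$. By the left inequality, $d^*$ attains $V^*$,
and no prior has Bayes regret above $V^*$. This completes the proof of Theorem
1 of \citet{adusumilli2022neyman}, where $2\delta^*$ is written $\Delta^*$:

\begin{thm}\label{thm:main}
In the model \eqref{eq:model} with known $\sigma_1,\sigma_0>0$, the policy
\[
\pi_a^*=\frac{\sigma_a}{\sigma_1+\sigma_0},\qquad
D^*=\I\Bigl\{\frac{x_1(1)}{\sigma_1}-\frac{x_0(1)}{\sigma_0}\ge0\Bigr\}
\]
is minimax optimal, and its maximum regret is $V^*$. The prior with equal mass
at $(\sigma_1\delta^*,-\sigma_0\delta^*)$ and
$(-\sigma_1\delta^*,\sigma_0\delta^*)$ is least favorable.
\end{thm}

\subsection*{Discussion of the proof}

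Continuous time matters only in justifying \eqref{eq:lik}. Suppose instead
that the agent takes $n$ observations, distributed as
$\N(\mu_a/\sqrt n,\sigma_a^2)$ on arm $a$, and let $x_a(1)$ be $n^{-1/2}$
times the sum of those from arm $a$. Then \eqref{eq:lik} is just a product of
ratios of normal densities. The lower bound $V^*/\sqrt n$ on maximum regret
therefore holds for every $n$, and the Neyman allocation attains it whenever
$n\sigma_1/\sigma$ is an integer.

Since the lower bound involves only one inequality, it is also easy to see
when it is attained. By Girsanov's theorem, the laws of the data under a given
policy have the same null sets for all $\mu$, so ``almost surely'' below is
unambiguous.

\begin{prop}
In the setting of Theorem \ref{thm:main}, a policy is minimax optimal if and
only if $q_1(1)=\sigma_1/\sigma$ and $D=\I\{Z\ge0\}$ almost surely.
\end{prop}

\begin{proof}
Put $G:=q_1(1)/\sigma_1-q_0(1)/\sigma_0$, which vanishes exactly when
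$q_1(1)=\sigma_1/\sigma$. For any $c\in\R$, Steps 2 and 3 apply to the line
$\mu=(c,c)+\theta(\sigma_1,-\sigma_0)$, with $Z-cG$ in place of $Z$. A minimax
policy must give equality in \eqref{eq:key} at $\delta^*$ on each such line.
Hence, almost surely, $D=\I\{Z-cG\ge0\}$ for all integers $c$. Letting
$c\to\pm\infty$ forces $G=0$, and then $D=\I\{Z\ge0\}$.

Conversely, suppose $G=0$ and $D=\I\{Z\ge0\}$ almost surely. Every $\mu$ lies
on one of these lines, with $\theta=(\mu_1-\mu_0)/\sigma$. Step 2 on that line
gives $Z\sim\N(\theta,1)$ under $\mu$, so \eqref{eq:upper} holds for this
policy.
\end{proof}

\section{Local asymptotics}\label{sec:local}

We turn to $n$ observations that need not be Gaussian. In period $i$ the agent
picks a treatment $A_i$ as a function of $Y_1,\dots,Y_{i-1}$ and an
independent randomization variable $U$. She then observes a fresh draw $Y_i$
from that treatment. The decision $D$ is a function of $(U,Y_1,\dots,Y_n)$.

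One assumption covers both the parametric and the non-parametric regime. For
each $a$, let $p_a$ be a reference density with respect to a $\sigma$-finite
measure $\nu$. Let $T_a\subset L^2(p_a)$ be a linear space of scores. Inner
products and norms are those of $L^2(p_a)$, and $\mu(p)$ is the mean outcome
under $p$. As in the original paper, $\mu(p_a)=0$.

\begin{asm}\label{asm:model}
For each $a$ there is a nonzero $\psi_a$ in the closure of $T_a$, and for each
$g\in T_a$ a sequence of densities $p_{a,n,g}$, such that as $n\to\infty$:

(i) $\sqrt n\,(\sqrt{p_{a,n,g}}-\sqrt{p_a})\to\frac12g\sqrt{p_a}$ in
$L^2(\nu)$;

(ii) $\sqrt n\,\mu(p_{a,n,g})\to\langle\psi_a,g\rangle$.
\end{asm}

Set $\sigma_a:=\|\psi_a\|$, and define $\sigma$ and $V^*$ as before. For
$g=(g_1,g_0)\in T_1\times T_0$, let $V_n(d;g)$ be $\sqrt n$ times the regret
of $d$ when treatment $a$ has density $p_{a,n,g_a}$.

\subsection{The lower bound}

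Choose unit vectors $e_a\in T_a$ with $c_a:=\langle\psi_a,e_a\rangle>0$. Put
$\delta:=\delta^*$ and $g:=\delta(e_1,-e_0)$. Fix any sequence of policies,
and let
\[
f_\pm:=\prod_{i=1}^np_{A_i,n,\pm g_{A_i}}(Y_i)
\]
be the densities of the data under $\pm g$, with respect to the product of the
law of $U$ and $\nu^n$. As in Section \ref{sec:main}, we read off normality
from a moment generating function. Using Hellinger integrals for this purpose
is a standard part of Le Cam's theory.

\emph{One observation.} Fix $s\in(0,1)$. For $v,w\ge0$, define $k$ by
\[
sv^2+(1-s)w^2-v^{2s}w^{2-2s}=k(v,w)\,(v-w)^2,\qquad k(v,v):=2s(1-s).
\]
A second-order Taylor expansion at $v=w$ shows that $k$ is continuous away
from the origin. It is homogeneous of degree zero, and hence bounded.

Substitute $v=\sqrt{p_{a,n,g_a}}$ and $w=\sqrt{p_{a,n,-g_a}}$, and write
$\rho_{a,n}:=\int v^{2s}w^{2-2s}\,d\nu$. By Assumption \ref{asm:model}(i),
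$n(v-w)^2\to g_a^2p_a$ in $L^1(\nu)$, and $k(v,w)\to2s(1-s)$ in
$p_a$-probability. Since $k$ is bounded,
\[
n(1-\rho_{a,n})=\int k(v,w)\,n(v-w)^2\,d\nu\;\longrightarrow\;2s(1-s)\delta^2.
\]
The limit is the same for both treatments.

\emph{All $n$ observations.} Integrate out $Y_n,Y_{n-1},\dots,Y_1$ in turn
from $f_+^sf_-^{1-s}$. Because $A_i$ depends only on earlier variables, each
integration produces a factor lying between $\min_a\rho_{a,n}$ and
$\max_a\rho_{a,n}$. The whole integral therefore lies between the $n$th powers
of these two numbers, and so
\begin{equation}\label{eq:hell}
\int f_+^sf_-^{1-s}\;\longrightarrow\;e^{-2s(1-s)\delta^2}.
\end{equation}

\emph{The error probabilities.} By \eqref{eq:hell},
$M_n:=\int\sqrt{f_+f_-}\to e^{-\delta^2/2}$. For large $n$, let $Q_n$ be the
probability measure with density $\sqrt{f_+f_-}/M_n$. The statistic
$Z_n:=(2\delta)^{-1}\ln(f_+/f_-)$ is finite $Q_n$-almost surely. For
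$|t|<\delta$, \eqref{eq:hell} with $s=\frac12+\frac{t}{2\delta}$ gives
$\E_{Q_n}e^{tZ_n}\to e^{t^2/2}$. Convergence of moment generating functions on
a neighborhood of zero implies convergence in distribution
\citep[Theorem 3]{curtiss1942}, so $Z_n$ is asymptotically $\N(0,1)$ under
$Q_n$. The sum of the two error probabilities satisfies
\[
\int\bigl[(1-D)f_++Df_-\bigr]\ge\int\min\{f_+,f_-\}
=M_n\,\E_{Q_n}e^{-\delta|Z_n|},
\]
and the right side tends to $2\Phi(-\delta)$ by the integral computed in
\eqref{eq:key}.

By Assumption \ref{asm:model}(ii), the scaled cost of either error tends to
$(c_1+c_0)\delta$. The sequence of policies was arbitrary, so
\begin{equation}\label{eq:lowern}
\liminf_{n\to\infty}\,\inf_d\,\max\{V_n(d;g),V_n(d;-g)\}
\;\ge\;\frac{c_1+c_0}{\sigma}\,V^*.
\end{equation}

\subsection{Attaining the bound}

This direction involves only independent samples, and follows the lines of
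\citet{hirano2009}. It calls for best regular estimators.

\begin{asm}\label{asm:est}
For each $a$ there are estimators $\hat\mu_{n,a}$ such that, for every
$g\in T_a$, $\sqrt n\,(\hat\mu_{n,a}-\mu(p_{a,n,g}))$ converges in
distribution to $\N(0,\sigma_a^2)$ under $n$ independent draws from
$p_{a,n,g}$.
\end{asm}

Let $d_n^*$ take a fixed number $n_a$ of draws from treatment $a$, where
$n_1+n_0=n$ and $n_a/n\to\gamma_a:=\sigma_a/\sigma$. It adopts treatment $1$
exactly when $\hat\mu_{n_1,1}\ge\hat\mu_{n_0,0}$.

Fix $g\in T_1\times T_0$. By Assumption \ref{asm:model}(i), the squared
Hellinger distance between $p_{a,n,g_a}$ and $p_{a,n_a,\sqrt{\gamma_a}g_a}$ is
$o(1/n)$. Squared Hellinger distance is subadditive over products, so their
$n_a$-fold products are $o(1)$ apart in total variation. Applying Assumptions
\ref{asm:est} and \ref{asm:model}(ii) to the second sequence gives
\[
\sqrt n\,\hat\mu_{n_a,a}\xrightarrow{d}
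\N\bigl(\langle\psi_a,g_a\rangle,\ \sigma_a^2/\gamma_a\bigr).
\]
The two estimators are independent, and these variances add up to $\sigma^2$.
Hence $\sqrt n\,(\hat\mu_{n_1,1}-\hat\mu_{n_0,0})/\sigma$ is asymptotically
$\N(\theta,1)$, where
$\theta:=(\langle\psi_1,g_1\rangle-\langle\psi_0,g_0\rangle)/\sigma$. It
follows that $V_n(d_n^*;g)\to\sigma|\theta|\Phi(-|\theta|)$. As $g$ varies,
$\theta$ takes every real value, so
\begin{equation}\label{eq:uppern}
\sup_{\mathcal J}\,\lim_{n\to\infty}\,\max_{g\in\mathcal J}V_n(d_n^*;g)=V^*.
\end{equation}
Here and below, $\mathcal J$ ranges over finite sets of local parameters.

\subsection{Parametric regime}

Suppose the outcomes of treatment $a$ come from a finite-dimensional family
that is differentiable in quadratic mean at a reference value $\beta_a$, with
score $\ell_a$ and nonsingular information matrix $I_a$. Suppose also that,
for each $h_a$, $\sqrt n$ times the mean outcome at $\beta_a+h_a/\sqrt n$
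tends to $\dot\mu_a^\intercal h_a$, where $\dot\mu_a\ne0$. Identify $h_a$ with
the score $h_a^\intercal\ell_a$. Then Assumption \ref{asm:model} holds with
\[
\psi_a=\dot\mu_a^\intercal I_a^{-1}\ell_a,\qquad
\sigma_a^2=\dot\mu_a^\intercal I_a^{-1}\dot\mu_a.
\]
In \eqref{eq:lowern} we may take $e_a=\psi_a/\sigma_a$, so that
$c_a=\sigma_a$. The local parameters used there have length at most
$C_0:=\delta^*\max_a|I_a^{-1}\dot\mu_a|/\sigma_a$. Together with
\eqref{eq:uppern}, this proves:

\begin{thm}\label{thm:par}
Under the conditions of this subsection, for every $C\ge C_0$,
\[
\liminf_{n\to\infty}\,\inf_d\,\sup_{|h_1|,|h_0|\le C}V_n(d;h)\ge V^*.
\]
If Assumption \ref{asm:est} also holds, then
$\sup_{\mathcal J}\lim_{n}\max_{h\in\mathcal J}V_n(d_n^*;h)=V^*$.
\end{thm}

Theorem 2 of \citet{adusumilli2022neyman} states the lower bound for every
finite $C$. Some restriction is needed, however. In a normal location family,
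$V_n(d;h)\le2C$ for every policy whenever $|h_1|,|h_0|\le C$, and this is less
than $V^*$ for small $C$.

\subsection{Non-parametric regime}

Now let $p_a$ have mean zero and variance $\sigma_a^2\in(0,\infty)$. For $g$
in a linear tangent space $T_a$, let $p_{a,n,g}$ be the point $t=1/\sqrt n$ on
a path through $p_a$ that is differentiable in quadratic mean with score $g$.
Suppose that Assumption \ref{asm:model}(ii) holds with $\psi_a(y)=y$, and that
this function lies in the closure of $T_a$. The last condition is left
implicit in the original paper. It holds whenever $T_a$ contains all bounded
functions of mean zero. It cannot simply be omitted, as $T_a=\{0\}$ shows.

We can now choose $e_a$ with $c_a$ arbitrarily close to $\sigma_a$ in
\eqref{eq:lowern}. Moreover, by Le Cam's third lemma, $\sqrt n$ times the
average of $n$ independent draws from $p_{a,n,g}$ is asymptotically
$\N(\langle\psi_a,g\rangle,\sigma_a^2)$
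\citep[Example 6.7 and Lemma 25.14]{vaart1998}. Sample averages therefore
satisfy Assumption \ref{asm:est}, and we have:

\begin{thm}\label{thm:np}
Under the conditions of this subsection, and with $d_n^*$ based on sample
averages,
\[
\sup_{\mathcal J}\,\liminf_{n\to\infty}\,\inf_d\,\max_{g\in\mathcal J}V_n(d;g)
\;\ge\;V^*\;=\;
\sup_{\mathcal J}\,\lim_{n\to\infty}\,\max_{g\in\mathcal J}V_n(d_n^*;g).
\]
\end{thm}

Theorem 3 of \citet{adusumilli2022neyman} bases the decision on the sign of
$x_1(1)/\sigma_1-x_0(1)/\sigma_0$, where
$x_a(1)=(n_a/n)\sqrt n\,\hat\mu_{n_a,a}$. Since $n_a/(n\sigma_a)\to1/\sigma$,
this statistic has the same $\N(\theta,1)$ limit, and the conclusion is
unchanged. It is also unchanged if treatments are assigned by independent coin
flips with probabilities $\gamma_a$. To see this, condition on the flips, for
which $n_a/n\to\gamma_a$ almost surely, and apply bounded convergence to the
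error probability.

\section{Conclusion}

In the two-armed diffusion model, the minimax optimality of the Neyman
allocation comes down to two facts about the statistic $Z$. Under the Neyman
allocation, $Z$ is $\N(\theta,1)$ for every pair of means, where $\theta$ is
the scaled gap. Along one line of means, $Z$ is sufficient and $\N(\theta,1)$
under every sampling rule. The second fact follows from the form of the
likelihood alone. It depends on finding a direction in which both arms are
equally informative, and the argument says nothing about three or more arms.

\begin{thebibliography}{99}

\bibitem[Adusumilli(2021)]{adusumilli2021risk}
K.~Adusumilli, ``Risk and optimal policies in bandit experiments,''
arXiv:2112.06363, 2021.

\bibitem[Adusumilli(2022a)]{adusumilli2022neyman}
K.~Adusumilli, ``Neyman allocation is minimax optimal for best arm
identification with two arms,'' arXiv:2204.05527, 2022.

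\bibitem[Adusumilli(2022b)]{adusumilli2022wald}
K.~Adusumilli, ``How to sample and when to stop sampling: The generalized Wald
problem and minimax policies,'' arXiv:2210.15841, 2022.

\bibitem[Armstrong(2022)]{armstrong2022}
T.~B. Armstrong, ``Asymptotic efficiency bounds for a class of experimental
designs,'' arXiv:2205.02726, 2022, revised 2026.

\bibitem[Curtiss(1942)]{curtiss1942}
J.~H. Curtiss, ``A note on the theory of moment generating functions,''
\emph{Annals of Mathematical Statistics}, vol.~13, pp.~430--433, 1942.

\bibitem[Geyer(2013)]{geyer2013}
C.~J. Geyer, ``Asymptotics of maximum likelihood without the LLN or CLT or
sample size going to infinity,'' \emph{IMS Collections}, vol.~10, pp.~1--24,
2013; arXiv:1206.4762.

\bibitem[Hayashi(2009)]{hayashi2009}
M.~Hayashi, ``Discrimination of two channels by adaptive methods and its
application to quantum system,'' \emph{IEEE Transactions on Information
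Theory}, vol.~55, pp.~3807--3820, 2009; arXiv:0804.0686.

\bibitem[Hirano and Porter(2009)]{hirano2009}
K.~Hirano and J.~R. Porter, ``Asymptotics for statistical treatment rules,''
\emph{Econometrica}, vol.~77, pp.~1683--1701, 2009.

\bibitem[Karatzas and Shreve(1991)]{karatzas1991}
I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus},
2nd ed. Springer, 1991.

\bibitem[Kato(2024)]{kato2024}
M.~Kato, ``Minimax optimal simple regret in two-armed best-arm
identification,'' arXiv:2412.17753, 2024.

\bibitem[Kaufmann et~al.(2014)]{kaufmann2014}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the complexity of A/B
testing,'' in \emph{Conference on Learning Theory}, 2014; arXiv:1405.3224.

\bibitem[Le~Cam and Yang(2000)]{lecam2000}
L.~Le~Cam and G.~L. Yang, \emph{Asymptotics in Statistics: Some Basic
Concepts}, 2nd ed. Springer, 2000.

\bibitem[Opocher(2026)]{opocher2026}
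G.~Opocher, ``Producing policy recommendations: From statistical decision
theory to empirical practice,'' arXiv:2607.29281, 2026.

\bibitem[van~der Vaart(1998)]{vaart1998}
A.~W. van~der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\end{thebibliography}

\end{document}
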